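# Spatio-Temporal Communication Compression over Switching Networks: A Classification of the Periodic Linear Compressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Wang, Yuan, Su and Shi call a map $\mathcal C$ a spatio-temporal (ST) compressor if it is linearly bounded and $\dot e=-\mathcal C(e,t)$ is exponentially stable. Their compressor varies in time while their graph is fixed. We ask which compressors remain safe when the graph varies too, and answer this for all periodic linear compressors. Under direct compression, the answer is a condition on the irreducible diagonal blocks of the compressor. Undirected graphs require each block to have a common weak quadratic Lyapunov function. Balanced digraphs require it to be symmetric positive semidefinite in a fixed basis. General digraphs require it to be a nonnegative scalar. If the relevant condition is violated, some periodic network diverges exponentially, and for general digraphs three nodes always suffice. Compressing error states removes the first two conditions, but does not relax the third at any gain. In particular, a scalarized compressor is safe on general digraphs exactly when its directions are pairwise parallel or orthogonal. We also obtain a necessary and sufficient condition for the directly compressed primal-dual flow, with small dual and gradient gains, to converge on all switching balanced networks.

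**Keywords:** Communication compression; distributed optimization; switching networks; simultaneous triangularization

## 1 Introduction

Most distributed optimization algorithms are built on the consensus flow. This flow tolerates time-varying and asymmetric link weights under a mild connectivity condition [4]. Primal-dual flows inherit this tolerance on weight-balanced digraphs [5].

Compression reduces the size of the messages in these algorithms. Wang et al. [3] let each node send a single inner product $\psi(t)^\top x_i$. They proved that consensus on a fixed undirected graph is exponential if and only if $\psi$ is persistently exciting, and left communication loss for future study. Ren et al. [1] placed this scheme in the class of ST compressors. They inserted these compressors into a primal-dual flow in two ways: directly on the node states, and on the errors of a filter. The extended version [2] assumes, for direct compression, that the induced system is stable at every gain. All these results concern fixed undirected graphs.

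Beyond that setting, the results known to us give sufficient conditions for particular schemes. Difference compression [6] has been combined with push-sum on fixed digraphs [7, 8], and coordinate sparsification has been analyzed on time-varying digraphs [9]. A linear compressor also produces a matrix-weighted network. Such networks have been studied under switching with symmetric weights [10], and unrelated matrices on opposite edges are known to permit instability [11]. In our setting all edges carry the same matrix $A(t)$, and the network controls only scalar weights.

In this paper, we determine exactly which periodic linear ST compressors can be destabilized by those scalar weights. Table 1 gives the answer. The main contribution is necessity, which comes from two constructions:

- On general digraphs, three nodes can repeat any overshoot of a follower past its leader, and this forces a triangular form.
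- On undirected and balanced graphs, nodes placed at a spherical design turn the infeasibility of a Lyapunov inequality into a divergent network.

The sufficiency proofs use standard tools. The conditions have analogues for systems of partial differential equations, where $L^p$ estimates and invariant regions force common eigenvectors [12, 13].

| Switching graphs | Direct compression, any gain | Error-state compression, small gain |
|---|---|---|
| Undirected | $PA+A^\top P\succeq0$ | no condition |
| Balanced | $PA=A^\top P\succeq0$ | no condition |
| General | $A$ is a nonnegative scalar | $A$ is a nonnegative scalar |

*Table 1. Necessary and sufficient conditions for the absence of exponential divergence. Each condition is imposed at all times on every irreducible diagonal block $A$ of the compressor, with a constant $P\succ0$ for each block.*

Section 2 sets up the problem and Section 3 states the results. Section 4 works out examples and Section 5 concludes. The proofs are in the Appendices.

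**Notation.** $\|\cdot\|$ is the Euclidean norm, $\rho$ the spectral radius and $\otimes$ the Kronecker product. Bold letters stack node variables, and $\mathbf x_\perp$ is $\mathbf x$ with its node average removed. Piecewise continuous functions are right-continuous, have left limits, and jump finitely often on bounded intervals. A semigroup is a set of matrices closed under products.

## 2 Problem Formulation

### 2.1 Distributed Optimization over Switching Graphs

A network of $n$ nodes seeks the minimizer $s^*$ of $f=\sum_i f_i$ on $\mathbb R^d$.

**Assumption 1.** Each $\nabla f_i$ is $\ell$-Lipschitz, and $f$ is $\mu$-strongly convex with $\mu>0$.

A *schedule* is a family of piecewise continuous weights $a_{ij}(t)\ge0$, $i\ne j$, with $\deg_i(t):=\sum_j a_{ij}(t)\le1$. Its Laplacian is $L(t)$. A schedule is *undirected* if $L(t)=L(t)^\top$, and *balanced* if $\mathbf 1^\top L(t)=0$. A *general* schedule need be neither. A schedule is *connected* if, for some $\delta>0$, the edges of weight at least $\delta$ form a strongly connected digraph at every time.

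### 2.2 Communication Compressors

**Assumption 2.** The compressor is $\mathcal C(x,t)=A(t)x$, where $A$ is piecewise continuous and $T$-periodic. It is an ST compressor [1]: the system $\dot e=-A(t)e$, with transition matrix $\Psi(t,s)$, is exponentially stable.

This assumption is in force throughout. It covers the scalarized compressors $A=\psi\psi^\top$ with periodic, persistently exciting $\psi$.

Choose a real basis in which all the $A(t)$ are block upper triangular with irreducible diagonal blocks $A^{(1)}(t),\dots,A^{(q)}(t)$. Here irreducible means that the values of $A^{(k)}$ have no common nontrivial real invariant subspace. By the Jordan–Hölder theorem, the blocks are unique up to order and constant similarity. Each block is again an ST compressor.

**Definition 1.** We consider the following three conditions, each stronger than the preceding one.

- **(U)** For each $k$ there is $P_k\succ0$ with $P_kA^{(k)}(t)+A^{(k)}(t)^\top P_k\succeq0$ for all $t$.
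- **(B)** For each $k$ there is $P_k\succ0$ such that $P_kA^{(k)}(t)$ is symmetric positive semidefinite for all $t$.
- **(D)** Every block is $1\times1$ and nonnegative for all $t$.

### 2.3 Distributed Primal-Dual Flows

With time-varying weights, the two flows of [1] read
$$
\dot x_i=\alpha u_i-\beta v_i-\eta\nabla f_i(x_i),\qquad \dot v_i=-\beta u_i,\qquad u_i=\sum_j a_{ij}(t)(y_j-y_i),\tag{1}
$$
with $\sum_iv_i(0)=0$. *Direct compression* takes
$$y_i=A(t)x_i.\tag{2}$$
*Error-state compression*, in the form analyzed in the appendix of [1], takes
$$y_i=\sigma_i+A(t)(x_i-\sigma_i),\qquad \dot\sigma_i=A(t)(x_i-\sigma_i).\tag{3}$$
In (3), every receiver is assumed to hold an exact copy of the sender's filter state.

Setting $\beta=\eta=0$ leaves the compressed consensus flow $\dot x_i=\alpha u_i$. We call it the *direct core* under (2) and the *error-state core* under (3). Its consensus subspace is $\{x_1=\dots=x_n\}$, with $\sigma_i=x_i$ in the second case.

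**Definition 2.** Fix $\alpha>0$ and one of the three classes of schedules.

- A core *succeeds* on the class if its consensus subspace is uniformly exponentially stable for every $n$ and every connected schedule in the class.
- A core *fails* on the class if, for some $n$, there is a piecewise constant schedule in the class, with all weights positive and period a multiple of $T$, whose monodromy matrix has spectral radius greater than one.

Failure thus means exponential divergence on a complete graph in which only the weights change.

## 3 Main Results

### 3.1 Direct Compression

**Theorem 1.** *For every $\alpha>0$, the direct core has the following properties.*

1. *On general schedules it succeeds if (D) holds. Otherwise it fails with $n=3$.*
2. *On balanced schedules it succeeds if (B) holds. Otherwise it fails.*
3. *On undirected schedules it fails if and only if (U) is violated. Under (U), every solution is $O(t^{q-1})$. If, in addition, the inequality for each block is strict at some time, the core succeeds.*

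The classification depends only on the set of values of $A$. In particular, running the compressor faster or lowering $\alpha$ does not prevent failure.

**Remark 1.** Condition (U) alone does not give convergence. Let $J$ be the planar rotation by $\pi/2$, and let $A$ alternate between $\operatorname{diag}(1,0)$ and $\frac\pi2J$ on unit intervals. Then $\rho(\Psi(2,0))=e^{-1/2}$ and (U) holds. On two nodes with unit weights and $\alpha=1$, the monodromy matrix of $x_1-x_2$ has the eigenvalue $-1$.

### 3.2 Error-State Compression

In [1], scheme (3) is the remedy for compressors that cannot be applied directly. The next theorem shows how far this remedy extends.

**Theorem 2.** *There is $\alpha^*>0$, depending only on $A$, such that the error-state core has the following properties.*

1. *On balanced schedules it succeeds for all $0<\alpha\le\alpha^*$.*
2. *If (D) holds, it succeeds on general schedules for all $0<\alpha\le\alpha^*$.*
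3. *If (D) is violated, it fails on general schedules with $n=3$, for every $\alpha>0$.*

**Corollary 1.** *A scalarized compressor always satisfies (B). It satisfies (D) if and only if any two values of $\psi$ are parallel or orthogonal. Otherwise both cores fail on three nodes at every gain. For the direct core, the failing schedule can be chosen with any prescribed minimum time between switches.*

Two designs are suggested in [3]: cycling through the coordinates, and $\psi(t)=(\sin t,\cos t)^\top$. Both work on fixed undirected graphs. By Corollary 1, only the first is safe on general switching digraphs.

### 3.3 Consequences for the Primal-Dual Flows

On unbalanced graphs, (1) does not conserve $\sum_iv_i$ even without compression. We therefore consider balanced schedules.

**Theorem 3.** *Fix $\alpha>0$ and either compression scheme.*

1. *Suppose the core succeeds on the balanced or the undirected class. For every connected schedule in that class and all costs satisfying Assumption 1, every solution of (1) has $x_i(t)\to s^*$ exponentially, for all sufficiently small $\beta,\eta>0$.*
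2. *Suppose the core fails on that class. On a failing schedule with $f_i(x)=\frac12\|x\|^2$, flow (1) has a solution with $\mathbf x$ unbounded, for all sufficiently small $\beta,\eta>0$.*

Hence, with small $\beta$ and $\eta$, the directly compressed flow solves every such problem on every connected balanced schedule if and only if (B) holds. The error-state flow with $\alpha\le\alpha^*$ always does.

**Remark 2.** We do not use [1, Theorem 1], which needs a stronger hypothesis such as the one adopted in [2]. To see this, let $A(t)=e^{2tJ}\operatorname{diag}(2,-1)e^{-2tJ}$. In rotating coordinates, $\dot e=-\lambda A(t)e$ has a constant matrix with trace $-\lambda$ and determinant $4-2\lambda^2$. It is stable for $\lambda=1$ and unstable for $\lambda=2$. So this linear ST compressor diverges under (1)–(2) on a single unit edge, with $\alpha=1$, quadratic costs and small $\beta,\eta$.

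## 4 Examples

**Two directions.** Let $\psi$ alternate between unit vectors $\psi_1,\psi_2\in\mathbb R^2$ with $c=|\psi_1^\top\psi_2|\in(0,1)$. Put $Q_l=I-\psi_l\psi_l^\top$. If a node listens to a stationary neighbor for a long time, but only while $\psi=\psi_l$, their difference is multiplied in the limit by $Q_l$.

Start from $(x_1,x_2,x_3)=(0,z,0)$. Let node 3 listen to node 2 along $\psi_2$ and then along $\psi_1$. Next let node 2 converge to node 3, and then node 3 to node 1. The new state is $(0,Nz,0)$ with $N=I-Q_1Q_2$. Repeating with the directions exchanged applies $N^\top$. Since $\det N=1-c^2$ and $\operatorname{tr}(N^\top N)=2-c^2$, the growth factor per cycle tends to
$$
\rho(N^\top N)=\tfrac12\left(2-c^2+c\sqrt{4-3c^2}\right)>1 .
$$
It equals $4/3$ when $c^2=1/3$.

**Safe on every fixed undirected graph, but not under switching.** Let $A$ alternate between
$$
A_1=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad A_2=\begin{bmatrix}1&10\\-0.1&1\end{bmatrix}.
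$$
The pair $-A_1,-A_2$ is exponentially stable under arbitrary switching [14]. So $A$ is an ST compressor at every gain, and the direct core converges on every fixed connected undirected graph.

The family is irreducible. For $P=\begin{bmatrix}1&s\\s&r\end{bmatrix}$ we have $\det(PA_1+A_1^\top P)=8-(r-3)^2-8s^2$. Thus (U) requires $|r-3|\le\sqrt8$. For $A_2$ it similarly requires $|r/100-3|\le\sqrt8$. These are incompatible, so the direct core fails on undirected schedules.

**No fixed network size decides (B).** Let $A=e^{\phi J}$ with $0<\phi<\pi/2$. It satisfies (U) strictly and violates (B). A balanced Laplacian is a nonnegative combination of Laplacians of directed cycles. These are normal, and their nonzero eigenvalues have argument at most $\pi/2-\pi/n$ in absolute value. Hence $\|\mathbf x\|$ is nonincreasing along the direct core whenever $n\le\pi/\phi$.

## 5 Conclusions

We have classified the periodic linear ST compressors that a switching network can destabilize. Undirected, balanced and general graphs impose three different algebraic conditions. Error-state compression removes the first two and leaves the third unchanged. The results concern worst-case schedules. Random schedules, nonlinear compressors and the smallest failing undirected networks remain to be studied.

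## Appendix

### A. Preliminary Lemmas

We use two published theorems.

- **Moreau [4].** Let $M(t)$ be bounded and piecewise continuous, with nonnegative off-diagonal entries and zero row sums. Suppose there are $\delta',T'>0$ and a node from which, for every $t$, all nodes can be reached along entries of $\int_t^{t+T'}M$ exceeding $\delta'$. Then the consensus set of $\dot x=M(t)x$ is uniformly exponentially stable.
- **Seymour–Zaslavsky [15].** For all $p$ and $N$ there is a spherical $N$-design in $\mathbb R^p$. This is a finite set of unit vectors on which every polynomial of degree at most $N$ has the same average as on the unit sphere. For $p=1$, take $\{\pm1\}$.

Fix a core, $\alpha$, $n$ and a class. Let $\mathcal M$ be the closure of the set of transition matrices over $[0,mT]$, $m\ge1$, produced by piecewise constant schedules in the class. Zero weights are allowed. By periodicity, $\mathcal M$ is a semigroup.

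**Lemma 1.** *If some $M\in\mathcal M$ has $\rho(M)>1$, the core fails with this $n$.*

*Proof.* By continuity of $\rho$, some actual transition matrix has $\rho>1$. This persists when $a_{ij}$ is replaced by $(1-\epsilon)a_{ij}+\epsilon/n$ with $\epsilon$ small, and this replacement preserves the class. Repeat the resulting schedule periodically. ∎

**Lemma 2.** *For the direct core, $\exp(-L\otimes A(t))\in\mathcal M$ for every $t$ and every constant Laplacian $L$ of the class, with no bound on its degrees.*

*Proof.* Take $t\in[0,T)$, and $c>0$ such that $cL$ has degrees at most one. In each of $m$ periods, use $cL$ during $[t,t+1/(\alpha cm))$ and no links otherwise. The transition matrix is $(I-m^{-1}L\otimes A(t)+o(m^{-1}))^m$. Let $m\to\infty$. ∎

The next lemma is a form of the known invariance of the joint spectral radius under convex hulls [16].

**Lemma 3.** *If $\rho\le1$ on a semigroup, then its closed convex hull is a semigroup on which $\rho\le1$.*

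*Proof.* The hull is closed under products. The trace is bounded in modulus by the matrix size on the semigroup, and hence on the hull. For $M$ in the hull, $\sum_{j\ge0}\operatorname{tr}(M^j)\zeta^j$ therefore converges for $|\zeta|<1$. Near zero it equals $\sum_\lambda(1-\lambda\zeta)^{-1}$, summed over the eigenvalues of $M$. So no eigenvalue has $|\lambda|>1$. ∎

For three nodes, let $E_{ij}(\Phi)$ be the linear map that replaces $x_i$ by $x_j+\Phi(x_i-x_j)$ and fixes the other two states. Note that $E_{ij}(\Phi)E_{ij}(\Phi')=E_{ij}(\Phi\Phi')$.

**Lemma 4.** *Let $\mathcal S$ be a semigroup of real $d\times d$ matrices containing $0$ and $I$. Suppose every finite product of maps $E_{ij}(\Phi)$, with $\Phi\in\mathcal S$ and $i\neq j$, has $\rho\le1$. Then, in some real basis, every member of $\mathcal S$ is upper triangular with diagonal entries in $[0,1]$.*

*Proof.* The product $E_{31}(0)E_{23}(0)E_{32}(\Phi)$ sends $(0,z,0)$ to $(0,(I-\Phi)z,0)$. So $\rho\le1$ on the semigroup generated by $\{I-\Phi:\Phi\in\mathcal S\}$. By Lemma 3, $\rho(I-\Phi)\le1$ for every $\Phi$ in the convex hull of $\mathcal S$.

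Let $\mathcal K$ be the closed convex cone generated by $\mathcal S$. It is a semigroup, and by the last bound the eigenvalues of its members have nonnegative real part. Any complex number outside $[0,\infty)$ has a power with negative real part. Therefore
$$\text{every member of }\mathcal K\text{ has its spectrum in }[0,\infty).\tag{4}$$

We now use a reduction to rank one, a familiar device in triangularization theory [17]. Put $\mathcal K$ in block triangular form over $\mathbb C$ with irreducible diagonal blocks, and suppose some block has size $p\ge2$. Let $\mathcal K'$ be the closure of the set of matrices appearing in that block. It is a convex cone and a semigroup, and it satisfies (4).

By Burnside's theorem, $\mathcal K'$ contains a basis $B_1,\dots,B_{p^2}$ of $\mathbb C^{p\times p}$. The discriminant of the characteristic polynomial of $\sum_lc_lB_l$ is a nonzero polynomial in $c$, so it is nonzero at some positive $c$. Thus some member of $\mathcal K'$ has distinct nonnegative eigenvalues. Its normalized powers converge to a rank-one matrix $gh^\top\in\mathcal K'$.

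As $M$ ranges over $\mathcal K'$, the vectors $Mg$ span $\mathbb C^p$, and so do the vectors $M^\top h$. Choose $g_1,g_2$ from the first family and $h_1,h_2$ from the second with $\Delta:=\det[h_a^\top g_b]_{a,b=1}^2\ne0$. Every $g_bh_a^\top$ lies in $\mathcal K'$, and hence so do
$$g_1h_1^\top+g_2h_2^\top\qquad\text{and}\qquad g_2h_1^\top+g_1h_2^\top .$$
Each of these has exactly two nonzero eigenvalues, counted with multiplicity. Their products are $\Delta$ and $-\Delta$, respectively. This contradicts (4).

So all blocks have size one, and $\mathcal K$ has a common complex eigenvector. The matrices and their eigenvalues are real, so its real or imaginary part is a common real eigenvector. Property (4) passes to the quotient, and induction gives a real triangular form. Finally, $\rho(\Phi)\le\rho(E_{ij}(\Phi))\le1$ for $\Phi\in\mathcal S$. ∎

### B. Proof of Theorem 1

*Sufficiency.* Group the variables by the blocks of $A$. Modulo the consensus subspace, the core is block triangular with bounded coefficients. It is therefore uniformly exponentially stable once each diagonal subsystem is. So we treat one block, written $A$. Under (U) or (B), a constant change of basis makes $P_k=I$. For a connected balanced schedule, there is $\lambda>0$ with $\frac12(L+L^\top)\succeq\lambda I$ on $\mathbf 1^\perp$ at all times.

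Under (D), the subsystem is $\dot x=-\alpha b(t)L(t)x$ with $b\ge0$. The mean $\gamma$ of $b$ is positive by Assumption 2. Across every directed cut, the integrals $\int_t^{t+T}b\,a_{ij}$ sum to at least $\delta\gamma T$. Hence the edges whose integral is at least $\delta\gamma T/n^2$ form a strongly connected digraph, and Moreau's theorem applies.

Under (B), put $\omega(t)=\mathbf x_\perp^\top(I\otimes A(t))\mathbf x_\perp$. Then
$$\tfrac{d}{dt}\|\mathbf x_\perp\|^2\le-2\alpha\lambda\omega,\qquad\|\dot{\mathbf x}_\perp\|^2\le c_1\omega$$
for a constant $c_1$. Also $\int_0^TA\succ0$, since a common null vector would be a constant solution of $\dot e=-Ae$. On $[t_0,t_0+T]$ we have $\|\mathbf x_\perp(t)-\mathbf x_\perp(t_0)\|^2\le c_1T\int_{t_0}^{t_0+T}\omega$. Consequently,
$$
\|\mathbf x_\perp(t_0)\|^2\le c_2\int_{t_0}^{t_0+T}\mathbf x_\perp(t_0)^\top(I\otimes A(t))\mathbf x_\perp(t_0)\,dt\le c_3\int_{t_0}^{t_0+T}\omega ,
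$$
with $c_2,c_3$ independent of $t_0$. So $\|\mathbf x_\perp\|$ contracts by a fixed factor in each period.

Under (U) and an undirected schedule,
$$\tfrac d{dt}\|\mathbf x_\perp\|^2=-\alpha\,\mathbf x_\perp^\top\big(L\otimes(A+A^\top)\big)\mathbf x_\perp\le0.$$
Variation of constants through the $q$ blocks gives the bound $O(t^{q-1})$. If $A+A^\top\succ0$ at some time, then it is uniformly positive definite on an interval in each period. On a connected schedule this gives exponential decay.

*Necessity of (D).* Suppose the core does not fail on general schedules with $n=3$. By Lemma 1, $\rho\le1$ on $\mathcal M$. Let $\mathcal S$ be the set of $\Phi$ such that $E_{ij}(\Phi)\in\mathcal M$ for all $i\ne j$. It is a closed semigroup.

By Lemma 2 with a single link, $\mathcal S$ contains $e^{-sA(t)}$ for all $s\ge0$ and all $t$. It therefore contains $\Psi(T,0)$, which is a limit of products of such matrices. By Assumption 2, it also contains $0=\lim_m\Psi(T,0)^m$. Lemma 4 now makes every $e^{-sA(t)}$ upper triangular with diagonal in $[0,1]$. Differentiating at $s=0$ gives (D).

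*Necessity of (U) and (B).* We treat the two cases together. Let a block $A^{(k)}$ of size $p$ violate the condition. Define a cone of real $p\times p$ matrices by
$$
\mathcal N=\{Z:Z=Z^\top\succeq0\}\ \text{ for (U)},\qquad \mathcal N=\{Z:Z+Z^\top\succeq0\}\ \text{ for (B)}.
$$

*Step 1: a dual certificate.* This step is the usual theorem of alternatives for Lyapunov inequalities [18]. Consider the convex cone of all finite sums
$$-\sum_{l\ge1}(A_lZ_l+Z_l^\top A_l^\top),\qquad A_l=A^{(k)}(t_l),\quad Z_l\in\mathcal N.$$
Suppose it contains no positive definite matrix. Separation gives a nonzero $P\succeq0$ with $\operatorname{tr}(PA^{(k)}(t)Z)\ge0$ for all $t$ and all $Z\in\mathcal N$. This is the matrix condition in (U) or (B), respectively, except that $P$ might be singular.

In both cases $H:=PA^{(k)}(t)+A^{(k)}(t)^\top P\succeq0$. If $Px=0$, then $x^\top Hx=0$, so $PA^{(k)}(t)x=Hx=0$. Thus $\ker P$ is a common invariant subspace, and irreducibility gives $P\succ0$. This contradicts the choice of the block.

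So one of the sums equals $2\Sigma$ with $\Sigma\succ0$. Replace $A^{(k)}$ by $\Sigma^{-1/2}A^{(k)}\Sigma^{1/2}$ and $Z_l$ by $\Sigma^{-1/2}Z_l\Sigma^{-1/2}$. This makes $\Sigma=I$. With $A_0=I$ and a suitable skew-symmetric $Z_0$, we obtain
$$-\sum_{l\ge0}A_lZ_l=I.\tag{5}$$
Hence the linear map $X\mapsto-\sum_{l\ge0}A_lXZ_l$ on $\mathbb R^{p\times p}$ has the eigenvalue $1$.

*Step 2: from the certificate to graphs.* Let $\xi_1,\dots,\xi_n$ be a spherical $(N+1)$-design in $\mathbb R^p$, with $N\ge1$. These vectors span $\mathbb R^p$. For an orthogonal matrix $R$, define
$$[W_R]_{ij}=\frac{c_N}{n}\,(1+\xi_j^\top R\xi_i)^N,$$
where $1/c_N$ is the average over the sphere of $(1+\xi^\top w)^N$ for a unit vector $w$. By the design property and rotational symmetry, $W_R$ is doubly stochastic and
$$\sum_j[W_R]_{ij}\xi_j=\kappa R\xi_i,\qquad\kappa=\frac N{N+p-1}.$$
For $p\geq2$, this $\kappa$ is the mean of the density proportional to $(1+s)^N(1-s^2)^{(p-3)/2}$ on $[-1,1]$. The case $p=1$ is immediate. Thus $I-W_R$ is a balanced Laplacian, and it is undirected if $R$ is symmetric.

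Every positive semidefinite matrix is a nonnegative combination of matrices $I-R$ with $R$ a reflection. Every skew-symmetric $Z$ is the limit of $(I-e^{-hZ})/h$ as $h\downarrow0$, and $e^{-hZ}$ is orthogonal. Taking $h$ small and then $N$ large, we obtain balanced Laplacians $L_l$, $l\ge0$, on one set of $n$ nodes such that
$$\sum_j[L_l]_{ij}\xi_j=Z_l'\xi_i,$$
with each $Z_l'$ as close to $Z_l$ as we wish. In case (U), the $L_l$ with $l\ge1$ are undirected.

Put
$$G=-L_0\otimes I-\sum_{l\ge1}L_l\otimes A(t_l).$$
Its $k$-th diagonal block preserves the configurations $x_i=X\xi_i$ and acts on them by $X\mapsto-\sum_{l\ge0}A_lXZ_l'$. By (5) and continuity of eigenvalues, we can arrange that $G$ has an eigenvalue with positive real part.

*Step 3: removing the uncompressed term.* The network cannot apply $L_0\otimes I$, so we obtain its effect by relabeling nodes. Suppose $\rho\le1$ on $\mathcal M$. Let $\mathcal M'$ consist of all $(\Pi\otimes I)M$, with $\Pi$ a permutation matrix and $M\in\mathcal M$. Since $\mathcal M$ is invariant under relabeling, $\mathcal M'$ is a semigroup, and the $n!$-th power of each of its members lies in $\mathcal M$. So $\rho\le1$ on $\mathcal M'$, and by Lemma 3 also on its closed convex hull.

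By Birkhoff's theorem, this hull contains $e^{-sL_0}\otimes I$ for $s\ge0$, because $e^{-sL_0}$ is doubly stochastic. By Lemma 2, it contains $\exp(-sL_l\otimes A(t_l))$ for $l\ge1$. By the Lie product formula, it contains $e^G$. But $\rho(e^G)>1$, a contradiction. Lemma 1 now gives failure. ∎

### C. Proof of Theorem 2

Write $e_i=x_i-\sigma_i$, so that
$$\dot e_i=\dot x_i-Ae_i,\qquad y_i=x_i-(I-A)e_i.\tag{6}$$
We take $\alpha^*$ to be the smallest of the applicable bounds below.

*Proof of 1.* Let $P(t)=\int_t^\infty\Psi(s,t)^\top\Psi(s,t)\,ds$. It is continuous, periodic and positive definite, and $\dot P-A^\top P-PA=-I$. For a balanced schedule, put
$$\mathcal D=\mathbf y^\top(L\otimes I)\mathbf y=\tfrac12\sum_{i,j}a_{ij}\|y_i-y_j\|^2.$$
Cauchy–Schwarz and $\deg_i\le1$ give $\|\dot{\mathbf x}\|^2\le2\alpha^2\mathcal D$. Let $c>0$ bound $\|I-A+P\|$, and set $V=\|\mathbf x_\perp\|^2+\sum_ie_i^\top Pe_i$. By (6),
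$$
\dot V\le-2\alpha \mathcal D-\|\mathbf e\|^2+2c\|\mathbf e\|\|\dot{\mathbf x}\|\le-(2\alpha-4c^2\alpha^2)\mathcal D-\tfrac12\|\mathbf e\|^2.
$$
On a connected schedule $\mathcal D\ge\lambda\|\mathbf y_\perp\|^2$. Also $\|\mathbf x_\perp\|\le\|\mathbf y_\perp\|+\|I-A\|\|\mathbf e\|$. So $V$ decays exponentially whenever $\alpha\le1/(4c^2)$.

*Proof of 2.* As in Appendix B, it suffices to treat one scalar block $b\ge0$ with mean $\gamma>0$. We rewrite it as an ordinary consensus flow on $2n$ nodes, adapting a device used for second-order consensus [19].

Let $\theta(t)=\theta_0\exp\int_0^t(b-\gamma)$. This function is periodic, and we choose $\theta_0$ so that $\theta\ge b$. Put $w_i=x_i+\theta e_i$ and $\nu=b/(1+\theta)\in[0,1]$. Then $y_i=(1-\nu)\sigma_i+\nu w_i$ and $\dot w_i=(1+\theta)\dot x_i-\gamma\theta e_i$. Therefore
$$
\begin{aligned}
\dot\sigma_i&=\nu(w_i-\sigma_i),\\
\dot w_i&=\alpha(1+\theta)\sum_ja_{ij}\big[(1-\nu)(\sigma_j-w_i)+\nu(w_j-w_i)\big]\\
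&\quad+\Big[\frac{\gamma\theta}{1+\theta}-\alpha(1+\theta)(1-\nu)\deg_i\Big](\sigma_i-w_i).
\end{aligned}
$$
All weights are nonnegative if $\alpha\le\min_t\gamma\theta/(1+\theta)^2$. The edge $w_j\to w_i$ has weight $\alpha ba_{ij}$, and the edge $w_i\to\sigma_i$ has weight $\nu$. The cut argument of Appendix B shows that Moreau's theorem applies, with root $w_1$.

*Proof of 3.* Fix $\alpha>0$ and $n=3$, and suppose $\rho\le1$ on $\mathcal M$. By Lemma 1, it suffices to derive (D).

Call a state *at rest* if $\boldsymbol\sigma=\mathbf x$. Running without links for many periods shows that $Q:(\mathbf x,\boldsymbol\sigma)\mapsto(\mathbf x,\mathbf x)$ lies in $\mathcal M$. Let $\mathcal S$ be the set of $\Phi$ such that
$$\hat E_{ij}(\Phi):(\mathbf x,\boldsymbol\sigma)\mapsto(E_{ij}(\Phi)\mathbf x,\ E_{ij}(\Phi)\mathbf x)$$
lies in $\mathcal M$ for all $i\ne j$. This is a closed semigroup containing $I$. All products of the corresponding maps $E_{ij}(\Phi)$ have $\rho\le1$.

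Start at rest and use only the weight $a_{ij}=\epsilon a(t)$, where $a:[0,mT]\to[0,1]$ is piecewise constant and $0<\epsilon\le1$. Node $j$ stays at rest, and by translation invariance we may take $x_j=0$. By (6),
$$
y_i(t)=x_i(0)+\int_0^tK(t,s)\dot x_i(s)\,ds,\qquad K(t,s)=I-(I-A(t))\Psi(t,s).\tag{7}
$$
Since $\dot x_i=-\epsilon\alpha ay_i$, we get $x_i(mT)=\Phi x_i(0)$, where, as $\epsilon\downarrow0$,
$$
\Phi=\Big(1-\epsilon\alpha\!\int\! a\Big)I+\epsilon^2\alpha^2\iint_{s<t}a(t)a(s)K(t,s)\,ds\,dt+O(\epsilon^3).\tag{8}
$$
Composing with $Q$ on both sides shows that $\Phi\in\mathcal S$. For $a\equiv1$ and small $\epsilon$ we have $\rho(\Phi)<1$, so $0\in\mathcal S$. By Lemma 4, after a change of basis $\mathcal S$ lies in the algebra $\mathfrak T$ of upper triangular matrices.

It follows that the double integral in (8) lies in $\mathfrak T$ for every $a$. Apply this to the indicators of $[0,h)$, of $[t,t+h)$ and of their union, with $h<t$. Subtract the first two integrals from the third, divide by $h^2$ and let $h\downarrow0$. This gives $K(t,0)\in\mathfrak T$ for all $t>0$. Now
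$$\partial_t\Psi(t,0)+\Psi(t,0)=I-K(t,0),\qquad\Psi(0,0)=I.$$
Hence $\Psi(t,0)\in\mathfrak T$, and so $A(t)=-\partial_t\Psi(t,0)\,\Psi(t,0)^{-1}\in\mathfrak T$, where derivatives are taken from the right.

It remains to exclude a diagonal entry $b$ with $b(s)<0$ for some $s$. Every member of $\mathcal M$ is now block triangular, so we may work in the scalar subsystem of $b$. Start at rest at $(0,1,1)$. Use $a_{21}=a_{32}=1$ on $[s,s+h)$ and no links otherwise.

On this interval the kernel in (7) is $b(s)+o(1)$ as $h\downarrow0$. Therefore
$$y_2(t)=1-\alpha b(s)(t-s)+o(h),\qquad y_3(t)=1+O(h^2).$$
Integrating $\dot x_3=\alpha(y_2-y_3)$ gives
$$x_3(s+h)=1-\tfrac12\alpha^2b(s)h^2+o(h^2)=:\varrho,$$
and $\varrho>1$ for small $h$. Finish the period and apply $\hat E_{23}(0)$. The result is the rest state $\varrho\,(0,1,1)$. So a member of $\mathcal M$ has the eigenvalue $\varrho>1$, a contradiction. ∎

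### D. Proof of Corollary 1

A family of symmetric matrices splits orthogonally into irreducible blocks, so (B) holds with $P_k=I$. Such a family is triangularizable exactly when it is diagonal in an orthonormal basis, that is, when it commutes. Two matrices $\psi\psi^\top$ commute exactly when their vectors are parallel or orthogonal. Theorems 1 and 2 give the two failures.

Now prescribe a time $\tau$ between switches. Let $\Psi_\alpha$ be the transition matrix of $\dot e=-\alpha Ae$. This system is exponentially stable, by the argument used under (B) in Appendix B. Let $\mathcal S$ be the closed semigroup generated by $I$ and the matrices $\Psi_\alpha(t,s)$ with $t-s\ge\tau$. It contains $0$.

If $\mathcal S$ were triangularizable, differentiating $\Psi_\alpha(t,0)$ for $t\ge\tau$ would triangularize $A$. So, by Lemma 4 and continuity of $\rho$, some finite product of maps $E_{ij}(\Psi_\alpha(t,s))$ with $t-s\ge\tau$ has $\rho>1$. Each factor is realized by one unit link held for time $t-s$, between idle intervals of length at least $\tau$. The perturbation in Lemma 1 adds no switches. ∎

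### E. Proof of Theorem 3

*Proof of 1.* Let $F(\mathbf x)=\sum_if_i(x_i)$, $\mathbf x^*=\mathbf 1\otimes s^*$ and $k=\beta^2/\alpha$. Put
$$
\mathbf g=\nabla F(\mathbf x)-\nabla F(\mathbf x^*),\qquad \mathbf m=\mathbf x-\mathbf x_\perp-\mathbf x^*,\qquad \mathbf z=\mathbf x_\perp+\frac\alpha\beta\Big(\mathbf v+\frac\eta\beta\nabla F(\mathbf x^*)\Big).
$$
Since the schedule is balanced, $\mathbf u$ and $\mathbf z$ have zero node average. Flow (1) becomes
$$
\dot{\mathbf x}=\alpha\mathbf u+\mathbf r,\qquad \mathbf r=k(\mathbf x_\perp-\mathbf z)-\eta\mathbf g,\qquad\dot{\mathbf z}=\mathbf r_\perp,\qquad\dot{\mathbf m}=-\eta(\mathbf g-\mathbf g_\perp).
$$

Let $\chi=\mathbf x_\perp$ under (2) and $\chi=(\mathbf x_\perp,\mathbf e)$ under (3). Then $\chi$ obeys the core equation with additive input $\mathbf r_\perp$ or $(\mathbf r_\perp,\mathbf r)$, respectively. The core is linear, bounded and uniformly exponentially stable, so it has a time-varying quadratic Lyapunov function. Its square root $W$ is uniformly equivalent to $\|\chi\|$.

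With constants $c,C>0$ independent of $\beta$ and $\eta$, the upper right derivatives satisfy
$$
\begin{aligned}
D^+W&\le-c\|\chi\|+C\big(k\|\mathbf z\|+(k+\eta\ell)\|\chi\|+\eta\ell\|\mathbf m\|\big),\\
D^+\|\mathbf z\|&\le-k\|\mathbf z\|+(k+\eta\ell)\|\chi\|+\eta\ell\|\mathbf m\|,\\
D^+\|\mathbf m\|&\le-(\eta\mu/n)\|\mathbf m\|+\eta\ell\|\chi\|.
\end{aligned}
$$
Hence $V=W+2C\|\mathbf z\|+(4C\ell n/\mu)\|\mathbf m\|$ satisfies
$$D^+V\le-\big(c-O(k+\eta)\big)\|\chi\|-Ck\|\mathbf z\|-C\eta\ell\|\mathbf m\|.$$
So $V$ decays exponentially for all small $\beta,\eta>0$.

*Proof of 2.* With these costs, (1) is a periodic linear system on the invariant subspace $\sum_iv_i=0$. Its monodromy matrix is continuous in $(\beta,\eta)$ and has $\rho>1$ at $(0,0)$. So it has an exponentially growing solution for all small $\beta,\eta$. If $\mathbf x$ were bounded along that solution, then $\boldsymbol\sigma$ would be bounded and $\mathbf v$ would grow at most linearly, which is impossible. ∎
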